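\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\begin{center}
{\Large A Sharp Test for Uniqueness of the Adjoint Process in Optimal Control of SPDE with locally monotone coefficients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask when the adjoint backward equation of a controlled, locally monotone stochastic partial differential equation (SPDE) determines the adjoint process. We consider equations that are coercive uniformly in the control, with Lipschitz noise of size $\sigma(\|u\|)$ and local monotonicity function of size $g(\|u\|)(1+\|u\|_V)^a$, $0\le a\le2$. Adjoint processes whose supremum has a moment of order greater than one are unique throughout this class if and only if an explicit integral in $a,g,\sigma$ diverges. No exponential moment or smallness condition is needed. If the integral converges, some equation of the class has infinitely many bounded adjoint processes with zero data. So does the periodic two-dimensional Navier--Stokes equation with linear multiplicative noise, started from a Kolmogorov flow. For that equation we construct a small random force and a quadratic tracking problem whose unique optimal control satisfies the maximum principle only with one of these extra solutions, although stopping the adjoint equation at energy levels always gives zero.
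\end{abstract}

\section{Introduction}
Fix $T>0$, a Gelfand triple $V\subset H\subset V'$ and a Hilbert space $\mathcal O$ of control values. We study the controlled equation
\begin{equation}\label{state}
du(t)=\big(Au(t)+B(u(t),\Phi(t))\big)dt+\Xi(u(t))dW(t),\qquad u(0)=u_0,
\end{equation}
where $A$ is linear, $W$ is a cylindrical Wiener process and the drift is locally monotone with a function $\rho$, in the sense of Liu and R\"ockner \cite{LR}. The precise conditions are {\bf A1}--{\bf A4} in Section 2.

A maximum principle describes an optimal control through a solution $(v,Z)$ of a linear backward equation, the adjoint equation (\ref{adj}). The energy estimate for that equation carries the factor $e^{R(T)}$, where $R(t)=\int_0^t\rho(u(s))ds$, and this factor need not have any moments. Coayla-Teran \cite{CT} therefore stops the state at high energy levels, solves the resulting backward equations and glues their solutions together. Gluing is legitimate for forward equations. A backward solution, however, depends on all possible futures, including those in which the stopping occurs. This suggests a question: \emph{does the adjoint equation determine the adjoint process, and can the process that appears in the maximum principle be found by stopping?}

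Suppose that $u_0$ is deterministic, that (\ref{state}) is coercive uniformly in the control, that $\Xi$ is Lipschitz, and that
$$
\|\Xi(w)\|_2\le K\sigma(\|w\|),\qquad \rho(w)=Kg(\|w\|)(1+\|w\|_V^2)^{a/2},\qquad 0\le a\le2 .
$$
The answer is decided by the condition
\begin{equation}\label{test}
\int_1^\infty\Big(\frac{r^{2-a}}{\sigma(r)^2g(r)}\Big)^{\frac{2}{4-a}}\,\frac{dr}{r}=\infty .
\end{equation}
If (\ref{test}) holds, the adjoint equation has at most one solution with $\E\sup_t\|v(t)\|^q<\infty$ for some $q>1$. When there is one, solutions of suitably stopped equations converge to it (Theorem \ref{unique}). The stopping times that we use are not exit times. If (\ref{test}) fails, there is an equation with the same $a,g,\sigma$ whose adjoint equation has infinitely many bounded solutions with zero data (Theorem \ref{sharp}). A planar example shows that the uniqueness assertion of \cite[Theorem 4.2]{CT} does not hold as stated.

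The extra solutions matter for control. For the periodic two-dimensional Navier--Stokes equation with noise $\gamma u\,dW$, started from a Kolmogorov flow, we construct a small random force whose complete cancellation is the unique optimal control for a quadratic tracking cost. The adjoint data vanish at this optimum, so zero solves the adjoint equation and its stopped versions. Yet the maximum principle is false for the zero solution, and true for exactly one other solution (Theorem \ref{NS}). If the noise is Lipschitz into $V$ and grows at most like $\|u\|_V^{1/2}$, complete cancellation of a nonzero bounded force is never optimal (Theorem \ref{NSunique}).

For globally monotone equations the adjoint equation is well posed, see \cite{CFVZ}. For fluid equations, earlier works either localize the problem by stopping times \cite{BT,TC} or impose conditions that give exponential moments \cite{CC,PNU}; a smallness condition for this purpose is also used in \cite[Lemma 5.2]{CT}. For backward equations with an unbounded monotonicity coefficient, uniqueness is known in spaces weighted by $e^{cR}$ \cite{EH,LF,ZLHF} and under exponential moment assumptions \cite{BEH,Y}. Non-uniqueness is known when the coefficient is not integrable in time \cite{JR}. Our spaces are unweighted, and the coefficients in our examples have continuous paths.

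For $a=0$, condition (\ref{test}) reads $\int^\infty dr/(\sigma\sqrt g)=\infty$. Conditions of this form are classical for Schr\"odinger and parabolic equations with a growing potential in finite dimension \cite{IM,S,Z}, and the idea of summing passage times through shells goes back to T\"acklind and Grigor'yan \cite{G,T}. The different exponent for $a>0$ is an infinite-dimensional effect: energy placed in high modes is dissipated in a very short time. Our examples use a martingale that grows on ever rarer events and then dies, as in Dudley's construction \cite{D}, and the tridiagonal structure of the Kolmogorov flow found by Meshalkin and Sinai \cite{MS}. The step from a small adjoint state to global optimality is also a known one, see for example \cite{ADH}.

We do not study the existence of a solution of the adjoint equation for general data. Also, (\ref{test}) is necessary for uniqueness in the whole class, and we do not claim that it is necessary for each equation.

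Section 2 lists the assumptions. Section 3 states the control problem and proves two estimates for the state. Section 4 contains the uniqueness and non-uniqueness theorems, and Section 5 treats the Navier--Stokes tracking problem.

\section{Notation}
The spaces $V,H,U,\mathcal O$ are real separable Hilbert spaces, and $V$ is densely and continuously embedded in $H$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $H$, $\langle\cdot,\cdot\rangle$ for the duality of $V'$ and $V$, and $\|\cdot\|_2$, $\langle\cdot,\cdot\rangle_2$ for the norm and product of the Hilbert--Schmidt space $L_2(U;H)$. The process $W$ is a cylindrical Wiener process on $U$, with completed natural filtration $(\F_t)$. Stopping times take values in $[0,T]\cup\{\infty\}$, and $\inf\emptyset=\infty$. A process is \emph{bounded} if it is bounded by a deterministic constant. The constant $C$ may change from line to line.

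Let $a\in[0,2]$, and let $g,\sigma:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\sigma(r)/r$ nonincreasing on $[1,\infty)$. Let $u_0\in H$, $A\in L(V,V')$, and let $\mathcal O_1\subset\mathcal O$ be convex. The maps $B:V\times\mathcal O\to V'$ and $\Xi:H\to L_2(U;H)$ are Borel and Fr\'echet differentiable in the state, with derivatives $B_u$ and $\Xi'$. Our conditions are that, for some $\theta>0$, $K\ge1$ and some locally bounded function $\ell$, the following hold for all $w,h,z\in V$ and $\Phi\in\mathcal O_1$.
\begin{enumerate}
\item[{\bf A1})] (Local monotonicity) With $\rho(w)=Kg(\|w\|)(1+\|w\|_V^2)^{a/2}$,
$$2\langle Ah+B(w+h,\Phi)-B(w,\Phi),h\rangle+\theta\|h\|_V^2\le\rho(w)\|h\|^2.$$
\item[{\bf A2})] (Coercivity)
$$2\langle Aw+B(w,\Phi),w\rangle+\|\Xi(w)\|_2^2+\theta\|w\|_V^2\le K(1+\|w\|^2).$$
\item[{\bf A3})] (Noise) $\|\Xi(w)\|_2\le K\sigma(\|w\|)$ and $\|\Xi'(w)h\|_2\le K\|h\|$.
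\item[{\bf A4})] (Growth) $\|B(w,\Phi)\|_{V'}\le\ell(\|w\|)(1+\|w\|_V)$ and
$$|\langle B_u(w,\Phi)h,z\rangle|\le\ell(\|w\|)\big(\|h\|_V+\|w\|_V\|h\|\big)\big(\|z\|_V+\|w\|_V\|z\|\big).$$
\end{enumerate}
Replacing $h$ by $\epsilon h$ in {\bf A1} and letting $\epsilon\to0$ gives
\begin{equation}\label{lin}
2\langle Ah+B_u(w,\Phi)h,h\rangle+\theta\|h\|_V^2\le\rho(w)\|h\|^2 .
\end{equation}

A solution of (\ref{state}) is an adapted process with paths in $C([0,T];H)\cap L^2(0,T;V)$ that satisfies the equation in $V'$. If $g$ and $\ell$ grow polynomially, there is exactly one \cite[Theorem 1.1]{LR}. In general we assume that a solution is given.

Throughout the paper $r_k=2^k$, $\sigma_k=\sigma(r_k)$, $g_k=g(r_k)$ and
\begin{equation}\label{delta}
\delta_k=\min\Big\{1,\Big(\frac{r_k^{2-a}}{\sigma_k^2g_k}\Big)^{\frac2{4-a}}\Big\},\qquad k\ge0 .
\end{equation}
Since $g$ and $\sigma$ are monotone, (\ref{test}) is equivalent to $\sum_k\delta_k=\infty$. If $g(r)\asymp r^b$ and $\sigma(r)\asymp r^\kappa$ at infinity, it says that $a+b+2\kappa\le2$.

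\section{Formulation of the Problem and Estimates}
An admissible control is a progressively measurable $\mathcal O_1$-valued process $\Phi$ with $\E\int_0^T\|\Phi\|_{\mathcal O}^2dt<\infty$. Its cost is
$$
\mathcal J(\Phi)=\E\Big[\int_0^T\mathcal L(t,u(t),\Phi(t))dt+\mathcal K(u(T))\Big].
$$
The maps $\mathcal L$ and $\mathcal K$ may be random, with the usual adaptedness. They are differentiable in the state, and $\nabla_u\mathcal L(\cdot,u,\Phi)\in L^1(0,T;H)$ a.s. We fix a control and its state $u$, and put
$$
R(t)=\int_0^t\rho(u(s))ds,\qquad \mathcal E(t)=1+\|u(t)\|^2+\theta\int_0^t(1+\|u(s)\|_V^2)ds .
$$
The first lemma is our substitute for an exponential moment of $R(T)$.

\begin{lemma}\label{stop}
Assume {\bf A1}--{\bf A4} and (\ref{test}). For every integer $L\ge1$ there is a stopping time $\mathcal S_L$ such that $\mathcal E$ and $R$ are bounded on $[0,\mathcal S_L\wedge T]$ and
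\begin{equation}\label{good}
\E\big[e^{LR(\mathcal S_L)}\one_{\{\mathcal S_L\le T\}}\big]\le e^{-L}.
\end{equation}
\end{lemma}
\begin{proof}
Let $K_1=\max\{K+\theta,4K^2,K\theta^{-a/2}\}$ and $M=2\int(u,\Xi(u)dW)$. It\^o's formula, {\bf A2} and {\bf A3} give
\begin{equation}\label{energy}
d\mathcal E\le K_1\mathcal E\,dt+dM,\qquad d\langle M\rangle\le K_1\,\mathcal E\,\sigma(\sqrt{\mathcal E})^2dt .
\end{equation}
Choose $n$ with $\mathcal E(0)<r_n^2$. For $k\ge n$ let $\tau_k$ be the first time at which $\mathcal E=r_k^2$. The numbers
$$
\mu_k=\frac{r_k^2}{\sigma_k^2\delta_k^2}=\max\Big\{\frac{r_k^2}{\sigma_k^2},\ \big(r_k^{2a}\sigma_k^{2a}g_k^4\big)^{\frac1{4-a}}\Big\}
$$
are nondecreasing, and $g_kr_k^a\delta_k^{-a/2}\le\mu_k$ by (\ref{delta}).

Let $k>n$. On $\{\tau_k\le T\}$ put $h_k=\tau_k-\tau_{k-1}$. H\"older's inequality and $h^{1-a/2}\le\delta^{-a/2}(\delta+h)$ give
\begin{equation}\label{gain}
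R(\tau_k)-R(\tau_{k-1})\le K_1g_kr_k^ah_k^{1-a/2}\le K_1\mu_k(\delta_k+h_k).
\end{equation}
In the same way, each $R(\tau_k\wedge T)$, $k\ge n$, is bounded.

Let $\lambda=\frac43(LK_1+1)$. Let $\beta$ vanish on $[0,\tau_n]$ and equal $\beta_k=\lambda/(\sigma_k^2\delta_k)$ on $(\tau_{k-1},\tau_k]$. Define
$$
N(t)=\int_0^t\beta\,dM-\frac12\int_0^t\beta^2d\langle M\rangle,\qquad \Gamma=N-LR,
$$
and let $\mathcal S_L$ be the first time at which $\Gamma=L$. The process $e^N$ is a positive supermartingale, and $e^{LR(\mathcal S_L)}=e^{-L}e^{N(\mathcal S_L)}$ on $\{\mathcal S_L\le T\}$. This proves (\ref{good}).

It remains to show that $\mathcal S_L$ comes before a deterministic energy level. By (\ref{energy}) and $\delta_k\le1$, on $\{\tau_k\le T\}$ we have
\begin{align*}
N(\tau_k)-N(\tau_{k-1})&\ge\beta_k\big(\tfrac34r_k^2-K_1r_k^2h_k\big)-\tfrac12K_1\beta_k^2r_k^2\sigma_k^2h_k\\
&\ge\mu_k\big(\tfrac34\lambda\delta_k-K_1(\lambda+\lambda^2)h_k\big).
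\end{align*}
Together with (\ref{gain}) this gives $\Gamma(\tau_k)-\Gamma(\tau_{k-1})\ge\mu_k(\delta_k-C_Lh_k)$, with $C_L$ independent of $k$.

Suppose that $\tau_m\le\mathcal S_L\wedge T$ on some path, where $m>n$. Then for $n<k\le m$,
$$
s_k:=\sum_{j=n+1}^k\mu_j(\delta_j-C_Lh_j)\le L+LR(\tau_n)\le C_L',
$$
with $C_L'$ deterministic. Since $1/\mu_k$ is nonincreasing, summation by parts yields
$$
\sum_{j=n+1}^m(\delta_j-C_Lh_j)=\frac{s_m}{\mu_m}+\sum_{k=n+1}^{m-1}s_k\Big(\frac1{\mu_k}-\frac1{\mu_{k+1}}\Big)\le\frac{C_L'}{\mu_{n+1}} .
$$
Hence $\sum_{j=n+1}^m\delta_j\le C_LT+C_L'/\mu_{n+1}$. By (\ref{test}) this is false for some deterministic $m$. For that $m$ we have $\mathcal S_L\wedge T<\tau_m$ a.s.
\end{proof}

Exit times do not have property (\ref{good}). Take $du=-u\,dt+dW$ in $\mathbb R$, $u_0=0$ and $\rho(w)=K(1+w^2)$, so that (\ref{test}) holds. Let $\mathcal T_r$ be the first time at which $|u|=r$. By the Cameron--Martin formula, $u$ stays within distance $1$ of the path $2rt/T$ with probability at least $e^{-Cr^2}$ for large $r$. On that event $\mathcal T_r\le T$ and $R(\mathcal T_r)\ge Kr^2/C$. So $\E[e^{R(\mathcal T_r)}\one_{\{\mathcal T_r\le T\}}]\to\infty$ if $K$ is large, and in particular $\E e^{R(T)}=\infty$.

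The second lemma bounds from below the probability that the state climbs quickly through the levels $r_k$.

\begin{lemma}\label{ladder}
Let $u$ solve $du=Au\,dt+\Xi(u)dW$, where $\langle Aw,w\rangle\le0$ on $V$ and $\Xi$ is Lipschitz. For $k\ge n$ let $e_k\in V$ satisfy $\|e_k\|=1$ and $Ae_k=-\lambda_ke_k$, let $s_k,d_k>0$, and let $0\le t_k<t_{k+1}=t_k+d_k\le T$. Denote by $\Sigma_k$ the closed $r_k/4$-neighbourhood in $H$ of the segment from $r_ke_k$ to $r_{k+1}e_{k+1}$. Suppose that for some $C_0\ge1$ and all $k\ge n$:
\begin{enumerate}
\item[(a)] $(\lambda_k+\lambda_{k+1})d_k\le C_0$ and $64\,C_0^2s_k^2d_k\le r_k^2$;
\item[(b)] on $\Sigma_k$ we have $\|\Xi(w)\|_2\le C_0s_k$ and $e_{k+i}=\Xi(w)b_k^i(w)$ for $i=0,1$, where $b_k^i:\Sigma_k\to U$ is continuous and bounded by $C_0/s_k$.
\end{enumerate}
Let $G_n\in\F_{t_n}$ be an event on which $\|u(t_n)-r_ne_n\|\le r_n/8$. Then there are events $G_n\supset G_{n+1}\supset\cdots$ with $G_k\in\F_{t_k}$, such that $u\in\Sigma_k$ on $G_{k+1}\times[t_k,t_{k+1}]$ and
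$$
\PP(G_{k+1}\mid\F_{t_k})\ge\exp\Big(-C_1\frac{r_k^2}{s_k^2d_k}\Big)\quad\text{on }G_k .
$$
The constant $C_1$ depends only on $C_0$.
\end{lemma}
\begin{proof}
Let $\bar u$ be piecewise affine with $\bar u(t_k)=r_ke_k$, and put
$$G_{k+1}=G_k\cap\Big\{\sup_{[t_k,t_{k+1}]}\|u-\bar u\|<r_k/4\Big\}.$$
Then $\|u(t_k)-\bar u(t_k)\|\le r_k/8$ on $G_k$ for every $k$. Fix $k$, and let $\tau$ be the minimum of $t_{k+1}$ and the first time after $t_k$ at which $\|u-\bar u\|\ge r_k/4$.

By (a), $\bar u'-A\bar u$ is a combination of $e_k$ and $e_{k+1}$ with coefficients bounded by $Cr_k/d_k$. By (b) it equals $\Xi(u)b$ on $G_k\times[t_k,\tau]$, where $b$ is progressive and $\|b\|_U\le Cr_k/(s_kd_k)$. Put $b=0$ elsewhere, and let $\mathbb Q$ have density $\mathcal Z=\exp(\int(b,dW)_U-\frac12\int\|b\|_U^2dt)$. On $G_k\times[t_k,\tau]$,
$$d(u-\bar u)=A(u-\bar u)dt+\Xi(u)d\widetilde W,$$
where $\widetilde W$ is a $\mathbb Q$-Wiener process. Hence, on $G_k$,
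$$
\E^{\mathbb Q}\big[\|(u-\bar u)(\tau)\|^2\mid\F_{t_k}\big]\le r_k^2/64+C_0^2s_k^2d_k\le r_k^2/32 ,
$$
and so $\mathbb Q(G_{k+1}\mid\F_{t_k})\ge1/2$. The Cauchy--Schwarz inequality gives
$$
\tfrac14\le\PP(G_{k+1}\mid\F_{t_k})\,\E[\mathcal Z^2\mid\F_{t_k}]\le\PP(G_{k+1}\mid\F_{t_k})\,e^{Cr_k^2/(s_k^2d_k)} .
$$
The factor $\frac14$ is absorbed because $r_k^2/(s_k^2d_k)\ge64$.
\end{proof}

\section{The Adjoint Equation}
The Hamiltonian is $\mathcal H=\mathcal L(t,u,\Phi)+\langle B(u,\Phi),v\rangle+\langle\Xi(u),Z\rangle_2$, and the adjoint equation is
\begin{equation}\label{adj}
\begin{aligned}
-dv&=\big(A^*v+B_u(u,\Phi)^*v+\Xi'(u)^*Z+\nabla_u\mathcal L(t,u,\Phi)\big)dt-Z\,dW,\\
v(T)&=\nabla\mathcal K(u(T)).
\end{aligned}
\end{equation}

\begin{definition}
A solution of (\ref{adj}) is a progressively measurable pair $(v,Z)$ that satisfies the equation in $V'$, with
$$v\in C([0,T];H)\cap L^2(0,T;V),\qquad Z\in L^2(0,T;L_2(U;H))\qquad\text{a.s.},$$
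and with $\E\sup_t\|v(t)\|^q<\infty$ for some $q>1$. It is a bounded solution if $v$ is bounded in $H$ and $\E\int_0^T\|Z\|_2^2dt<\infty$. A null solution is a solution for the data $\nabla_u\mathcal L=0$, $\nabla\mathcal K=0$.
\end{definition}

By the \emph{equation stopped at $\tau$} we mean (\ref{adj}) on $[0,\tau\wedge T]$, with terminal value $\one_{\{\tau>T\}}\nabla\mathcal K(u(T))$. Its solutions are defined in the same way and are extended by zero after $\tau$. Suppose that $\|u\|$ is bounded up to $\tau$, that the stopped data are square integrable, and that $\|B_u(w,\Phi)\|_{L(V,V')}\le\ell(\|w\|)$, as in \cite{CT}. Then the stopped equation has bounded coercive coefficients, and it is solvable by the standard theory (see \cite{DM}). Our proofs do not use this fact.

\begin{lemma}\label{sub}
Assume {\bf A1}--{\bf A4}. Let $1<p\le2$, $K_p=1+K^2/(p-1)$, and let $\tau\le T$ be a stopping time with $R(\tau)$ bounded. Let $(y,z)$ have the path regularity above and satisfy the first line of (\ref{adj}) on $[0,\tau]$ with $\nabla_u\mathcal L=0$. If $\E\sup_{t\le\tau}\|y(t)\|^p<\infty$, then
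$$
\E\|y(t\wedge\tau)\|^p\le\E\big[e^{K_pR(\tau)}\|y(\tau)\|^p\big],\qquad t\in[0,T].
$$
\end{lemma}
\begin{proof}
Represent $B_u(u,\Phi)^*y$ by $\zeta\in V$ in the product $(\cdot,\cdot)_V+\|u\|_V^2(\cdot,\cdot)$. By {\bf A4}, both $\|\zeta\|_V$ and $\|u\|_V\|\zeta\|$ are square integrable in time. So the drift of $y$ lies a.s.\ in $L^2(0,\tau;V')+L^1(0,\tau;H)$, and It\^o's formula for $\|y\|^2$ holds \cite{GS}.

Put $Y=(\epsilon+\|y\|^2)^{p/2}$. By (\ref{lin}) and {\bf A3}, the drift of $Y$ is at least
$$
\frac p2(\epsilon+\|y\|^2)^{\frac p2-1}\big(-\rho(u)\|y\|^2-2K\|y\|\|z\|_2+(p-1)\|z\|_2^2\big)\ge-K_p\rho(u)Y,
$$
since $\rho\ge1$. Thus $e^{K_pR}Y$ is a local submartingale on $[0,\tau]$. Its supremum is integrable, so it is a submartingale. Let $\epsilon\to0$.
\end{proof}

\begin{theorem}\label{unique}
Assume {\bf A1}--{\bf A4} and (\ref{test}). Then (\ref{adj}) has at most one solution. Moreover, let $1<p<q\le2$, let $(v,Z)$ be a solution with $\E\sup_t\|v\|^q<\infty$, and let $(v^L,Z^L)$ solve the equation stopped at $\mathcal S_L$, with $\E\sup_t\|v^L\|^p<\infty$. If $L\ge K_pq/(q-p)$, then
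\begin{equation}\label{conv}
\sup_{t\le T}\E\|v(t)-v^L(t)\|^p\le2e^{-L(1-p/q)}\Big(\E\sup_{t\le T}\|v(t)\|^q\Big)^{p/q}.
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma \ref{sub} to $y=v-v^L$ and $\tau=\mathcal S_L\wedge T$. We have $y(\tau)=v(\tau)\one_{\{\mathcal S_L\le T\}}$, and $y(t)=v(t)$ for $t>\tau$. Therefore
$$
\E\|y(t)\|^p\le2\,\E\Big[e^{K_pR(\mathcal S_L)}\one_{\{\mathcal S_L\le T\}}\sup_s\|v(s)\|^p\Big].
$$
H\"older's inequality and (\ref{good}) give (\ref{conv}).

The difference of two solutions is a null solution. For a null solution we may take $v^L=0$ in (\ref{conv}), and $L\to\infty$ gives $v=0$. Then $Z=0$ as well.
\end{proof}

For example, the two-dimensional Navier--Stokes equation in a bounded domain, with no-slip boundary condition and bounded additive controls, has $a=2$ and $g=1$. Its adjoint process is thus unique at every viscosity if the noise is Lipschitz and differentiable and $\|\Xi(w)\|_2^2\le K\log(e+\|w\|)$.

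We turn to the construction of null solutions. Let $\mathcal X$ be a Hilbert space with norm $|\cdot|$. Let $D$ be a self-adjoint operator with an orthonormal basis of eigenvectors and a positive lower bound, and put $|h|_j=|D^{j/2}h|$ for integers $j\ge0$. Let $J$ be a linear operator that is bounded in every norm $|\cdot|_j$. Let $\phi$ be a unit vector that is a finite combination of eigenvectors of $D$, and let $\Pi$ be the orthogonal projection onto $\phi^\perp$. We require
\begin{equation}\label{cone}
(J\phi,\phi)\ge1,\quad(Jh,h)\le0\ \text{ for }h\perp\phi,\quad|\Pi J\phi|\le\tfrac14,\quad|\Pi J^*\phi|\le\tfrac14 .
\end{equation}
The simplest case is $\mathcal X=\mathbb R$ and $D=J=\phi=1$. For a continuous adapted real process $x$, consider
\begin{equation}\label{model}
dy=(D-x(t)J)y\,dt+z\,dW,\qquad y(T)=0 .
\end{equation}
Call a solution \emph{smooth} if, for every $j$, $y$ is continuous and bounded in $|\cdot|_j$ and $\E\int_0^T\|D^{j/2}z\|_{L_2(U;\mathcal X)}^2dt<\infty$.

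\begin{lemma}\label{null}
Assume (\ref{cone}). Let $n\ge1$ and $0\le t_n<t_{n+1}<\cdots\uparrow t_\infty\le T$, and put $d_k=t_{k+1}-t_k$. Let $G_k\in\F_{t_k}$ be decreasing events with $\PP(G_n)>0$. Suppose that there are constants $C$, $c_k\ge0$ and $\underline x_k\ge8|D\phi|$ such that
\begin{enumerate}
\item[(a)] $|x|\le C^k$ on $G_k\times[0,t_k]$, and $x\ge\underline x_k$ on $G_{k+1}\times[t_k,t_{k+1}]$;
\item[(b)] $\PP(G_{k+1}\mid\F_{t_k})\ge e^{-c_k}$ on $G_k$;
\item[(c)] $\frac12\underline x_kd_k-c_{k+1}\to\infty$.
\end{enumerate}
Then (\ref{model}) has a smooth solution with $y=0$ on $[t_\infty,T]$ and $\PP(y(t_k)\ne0)>0$ for every $k\ge n$. If also $x\ge x_*$ on every $G_k\times[0,t_k]$, then $y$ and $z$ vanish after the first time that $x<x_*$.
\end{lemma}
\begin{proof}
For $t\le s$ let $S(t,s)h$ be the value at time $t$ of the pathwise solution of $\psi'=(D-xJ)\psi$, $\psi(s)=h$. This operator is $\F_s$-measurable, and its norm is at most $\exp(\|J\|\int_t^s|x|)$. Write $S_k=S(t_k,t_{k+1})$.

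\emph{Step 1: an invariant cone.} Let a dot denote the derivative in reversed time, so that $\dot\psi=(xJ-D)\psi$. Put $\psi_0=(\psi,\phi)$ and $\psi_1=\Pi\psi$. If $x\ge8|D\phi|$ and $|\psi_1|\le\psi_0$, then (\ref{cone}) gives
\begin{align*}
\dot\psi_0&\ge x\big(\psi_0-\tfrac14|\psi_1|\big)-|D\phi|(\psi_0+|\psi_1|)\ge\tfrac12x\psi_0,\\
(\dot\psi_1,\psi_1)&\le\big(\tfrac14x+|D\phi|\big)\psi_0|\psi_1|\le\tfrac38x\psi_0|\psi_1| .
\end{align*}
So $\psi_0^2-|\psi_1|^2$ has positive derivative when $|\psi_1|=\psi_0>0$. Hence, as long as $x\ge8|D\phi|$, the closed convex cone $\mathcal C=\{h:|\Pi h|\le(h,\phi)\}$ is invariant in reversed time, and $\psi_0$ grows in it at rate at least $x/2$. This holds for smooth data, and for all data by density. On $\mathcal C$ we have $|h|\le\sqrt2(h,\phi)$. We will also use the bound
\begin{equation}\label{high}
2(D^j\psi,\dot\psi)\le-2|\psi|_{j+1}^2+C_j|x||\psi|_j^2\le C_j'|x|^{j+1}|\psi|^2 ,
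\end{equation}
which follows by maximizing over the eigenvalues of $D$.

\emph{Step 2: finitely many levels.} Fix $N>n$ and put $w_N=\phi\one_{G_N}$. For $k=N-1,\dots,n$ define
$$
m_k=(S_kw_{k+1},\phi)\,\PP(G_{k+1}\mid\F_{t_k})\ \text{ on }G_{k+1},\qquad m_k=1\ \text{ elsewhere},
$$
$$
w_k=\E\big[m_k^{-1}S_kw_{k+1}\mid\F_{t_k}\big].
$$
By backward induction and Step 1, $w_k\in\mathcal C$, $(w_k,\phi)=\one_{G_k}$, and $m_k\ge\exp(\frac12\underline x_kd_k-c_k)$ on $G_{k+1}$. The variables $y_k^N=w_k/(m_n\cdots m_{k-1})$ are $\F_{t_k}$-measurable, vanish off $G_k$, and satisfy
\begin{equation}\label{chain}
y_k^N=\E[S_ky_{k+1}^N\mid\F_{t_k}],\qquad(y_n^N,\phi)=\one_{G_n}.
\end{equation}
Put
$$\varepsilon_k=\exp\Big(c_n-\sum_{i=n}^{k-1}\big(\tfrac12\underline x_id_i-c_{i+1}\big)\Big).$$
By (c), $\varepsilon_k$ decays faster than any geometric sequence. For $t\in[t_k,t_{k+1}]$, Step 1 gives
$$
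|S(t,t_{k+1})y_{k+1}^N|\le\sqrt2\,(S_ky_{k+1}^N,\phi)=\frac{\sqrt2\,\one_{G_{k+1}}}{\PP(G_{k+1}\mid\F_{t_k})\,m_n\cdots m_{k-1}}\le\sqrt2\,\varepsilon_k .
$$
Also $|y_N^N|_j\le|\phi|_j\varepsilon_N$. Backward induction with (a), (\ref{high}) and (\ref{chain}) now gives constants $C_j$, independent of $N$, such that
\begin{equation}\label{smooth}
|S(t,t_{k+1})y_{k+1}^N|_j\le\sum_{i\ge k}(C_j)^i\varepsilon_i,\qquad t\in[t_k,t_{k+1}].
\end{equation}
The right side again decays faster than any geometric sequence.

\emph{Step 3: the limit.} Along a diagonal subsequence, each $y_k^N$ converges weakly in $L^2(\Omega,\F_{t_k};\mathcal X)$ to some $y_k$ that vanishes off $G_k$. The operators $\one_{G_{k+1}}S(t,t_{k+1})$ are bounded on $L^2(\Omega;\mathcal X)$, so (\ref{chain}) and the closed convex constraints (\ref{smooth}) pass to the limit. By (\ref{chain}), no $y_k$ is a.s.\ zero. Put $t_{n-1}=0$ and
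$$
y(t)=\E[S(t,t_{k+1})y_{k+1}\mid\F_t]\quad\text{for }t\in[t_k,t_{k+1}],\ k\ge n-1,
$$
and put $y=0$ on $[t_\infty,T]$. Since $x$ is adapted,
$$(D-x(t)J)y(t)=\E[\partial_tS(t,t_{k+1})y_{k+1}\mid\F_t].$$
By (a) and (\ref{smooth}), this process and $y$ are bounded in every $|\cdot|_j$, and $|y(t)|_j\to0$ uniformly as $t\uparrow t_\infty$. It follows that $y(t)-\int_0^t(D-xJ)y\,ds$ is a martingale on $[0,T]$ that is bounded in every $|\cdot|_j$. The martingale representation theorem gives $z$ and a continuous version of $y$.

For the last assertion, let $t\in[t_k,t_{k+1}]$. The event $\{\min_{s\le t}x(s)<x_*\}$ belongs to $\F_t$ and is disjoint from $G_{k+1}$, so $y(t)=0$ on it. By continuity $y$ vanishes after the first time that $x<x_*$, and then so does $z$.
\end{proof}

Solutions given by this lemma with different values of $t_\infty$ are linearly independent, because they become identically zero at different times.

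\begin{theorem}\label{sharp}
Let $a,g,\sigma$ be as in Section 2, and suppose that the integral in (\ref{test}) is finite. Let $H=L^2(0,\pi)$, $V=H_0^1(0,\pi)$, $U=\ell^2$, and let $A$ be the Dirichlet Laplacian. There are smooth maps $B:H\to H$ and $\Xi$, independent of the control and satisfying {\bf A1}--{\bf A4}, with the following property. For every $T>0$ there is $u_0\in V$ for which (\ref{adj}) has infinitely many linearly independent bounded null solutions.
\end{theorem}
\begin{proof}
Let $\varphi_j$ be the normalized eigenfunctions, $A\varphi_j=-j^2\varphi_j$. Put $\hat d_k=\sum_{i\ge0}2^{-|k-i|}\delta_i$. Then
$$\sum_k\hat d_k<\infty,\qquad\tfrac12\le\hat d_{k+1}/\hat d_k\le2,\qquad\hat d_k\ge\delta_{k-3}/8 .$$
We use only indices $k\ge k_0$, where $k_0\ge3$ is so large that $\hat d_k\le1/16$ for all of them. In particular $\delta_{k-3}<1$. Let $j_k=\lceil\hat d_k^{-1/2}\rceil\ge4$ and $e_k=\varphi_{j_k}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[1/4,6]$ and supported in $[1/8,8]$. Put
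$$
\chi_k(w)=\chi\Big(\frac{\|w\|}{r_k}\Big),\quad\zeta_k(w)=\chi_k(w)\,\chi\Big(\frac{(w,e_k+e_{k+1})}{r_k}\Big),\quad\alpha_k=\frac{\Lambda r_k^2}{\sigma_k^2\hat d_k^2},
$$
where $\Lambda$ will be fixed below. With $(f_k)_{k\ge k_0}$ an orthonormal basis of $U$, define
$$
\Xi(w)f_k=\sigma_k\chi_k(w)e_k,\qquad B(w)=\varphi_1\sum_k\zeta_k(w)\sin\big(\alpha_k(w,\varphi_1)\big),
$$
and let $\alpha=\sum_k\alpha_k\zeta_k$.

We first check the hypotheses. At each $w$ at most seven of the $\chi_k$ are nonzero, and $\sigma_k\le8\sigma(\|w\|)$ for each of them. Also $\sigma_k\le\sigma(1)r_k$. This gives {\bf A3}, with a constant independent of $\Lambda$. The map $B$ is bounded, and its derivative is bounded on bounded subsets of $H$. This gives {\bf A2} and {\bf A4}. Since $\zeta_k$ has Lipschitz constant $C/r_k$,
$$\|B(w+h)-B(w)\|\le(C+\alpha(w))\|h\| .$$
If $\zeta_k(w)\ne0$, then $\|w\|\ge r_{k-3}$ and one of $(w,e_k)$, $(w,e_{k+1})$ is at least $r_k/16$. Hence $r_k\hat d_k^{-1/2}\le C\|w\|_V$. By (\ref{delta}),
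$$
\alpha_k\le C\hat d_k^{-a/2}\frac{r_k^2}{\sigma_{k-3}^2\,\delta_{k-3}^{2-a/2}}\le Cg_{k-3}\big(r_k\hat d_k^{-1/2}\big)^a\le Cg(\|w\|)\|w\|_V^a .
$$
This gives {\bf A1}. The state equation is well posed, since $\Xi$ is Lipschitz and $B$ is bounded and locally Lipschitz on $H$.

Take $u_0=r_ne_n$ with $n$ large. The solution of $du=Au\,dt+\Xi(u)dW$ stays in $\varphi_1^\perp$, where $B=0$, so it is the state. Along it $B_u(u)=\alpha(u)\varphi_1\otimes\varphi_1$. Moreover $\Xi'(u)^*Z=0$ if $Z$ has range in $\mathbb R\varphi_1$. So $(y\varphi_1,z\varphi_1)$ is a bounded null solution whenever $(y,z)$ is a smooth solution of (\ref{model}) with $\mathcal X=\mathbb R$, $D=J=1$ and $x=\alpha(u)$.

Fix $s\in[1,2]$. Put $t_n=0$, $G_n=\Omega$, $d_k=s\hat d_k$ and $s_k=\sigma_k$. Since $(e_k,e_{k+1})\in\{0,1\}$, on $\Sigma_k$ we have
$$\|w\|/r_k\in[1/2,3],\qquad(w,e_k+e_{k+1})/r_k\in[1/2,6].$$
Thus $\chi_k=\chi_{k+1}=\zeta_k=1$ on $\Sigma_k$. For large $n$ we have $t_\infty\le T$, and Lemma \ref{ladder} applies with $b_k^i=f_{k+i}/\sigma_{k+i}$ and with $C_0$ independent of $\Lambda,s,n,T$.

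Put $E_k=r_k^2/(\sigma_k^2\hat d_k)$, so that $E_k\to\infty$ and $E_{k+1}\le8E_k$. Conditions (a) and (b) of Lemma \ref{null} hold for large $n$ with $\underline x_k=\alpha_k$ and $c_k=C_1E_k$; the upper bound in (a) follows from $\hat d_k\ge2^{-k}\delta_0$. Choose $\Lambda=18C_1$. Then
$$\tfrac12\alpha_kd_k-c_{k+1}\ge C_1E_k\to\infty,$$
which is (c). Different values of $s$ give different values of $t_\infty$.
\end{proof}

Null solutions also occur for quadratic nonlinearities. The next result is the form in which we use this.

\begin{proposition}\label{scalar}
Assume (\ref{cone}), let $U=\mathbb R$, and let
$$dX=-\lambda X\,dt+s(X)dW,\qquad X(0)=X_0>0,\qquad\lambda\ge0 .$$
Suppose that $s$ is Lipschitz and positive on $[X_0/2,\infty)$, and that $s(r)\asymp r^\kappa$ as $r\to\infty$, where $\frac12<\kappa\le1$. Then, for every $T>0$, (\ref{model}) with $x=X/2$ has infinitely many linearly independent smooth solutions that vanish after the first time that $X<X_0/2$.
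\end{proposition}
\begin{proof}
Take $0<\beta<\kappa-\frac12$, $e_k=1$, $s_k=r_k^\kappa$ and $d_k=r_k^{-\beta}$. Let $n$ be large and let $t_n\in(0,T/2]$. Let $G_n$ be the event that, on $[0,t_n]$, $X$ stays within $X_0/2$ of the affine path from $X_0$ to $r_n$. The diffusion is nondegenerate in this tube, so $\PP(G_n)>0$ by the support theorem.

Lemma \ref{ladder}, with $H=\mathbb R$, gives (a) and (b) of Lemma \ref{null} with $\underline x_k=r_k/4$ and $c_k=C_1r_k^{2-2\kappa+\beta}$. Condition (c) holds because $1-\beta>2-2\kappa+\beta$. Take $x_*=X_0/4$ and vary $t_n$.
\end{proof}

Here is a planar example. Let $H=V=\mathbb R^2$, $U=\mathbb R$, $A=-I$, $u_0=(2,0)$, $\mathcal L=\mathcal K=0$ and
$$
B(w)=\tfrac12\chi(w)(-w_2^2,\,w_1w_2),\qquad\Xi(w)=\chi(w)(w_1,0),
$$
where now $\chi$ is smooth, vanishes near $0$ and equals $1$ for $\|w\|\ge1$. We have $(B(w),w)=0$, and $B$ and $\Xi$ are compactly supported perturbations of a quadratic and a linear map. Their derivatives vanish near $0$. It follows that hypotheses A1--A12 and H1--H2 of \cite{CT} hold, with $\rho_1(w)=\|w\|$ in the notation of that paper. The state is $(X,0)$, where $X$ is as in Proposition \ref{scalar} with $\kappa=1$. Each solution $y$ from the proposition vanishes when $X<1$, so $v=(0,y)$, $Z=(0,z)$ is a bounded null solution. Thus the uniqueness in \cite[Theorem 4.2]{CT} requires an additional hypothesis.

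\section{The maximum principle for a tracking problem}
Let $H$ be the space of square integrable, divergence free, mean zero vector fields on the torus $(\mathbb R/2\pi\mathbb Z)^2$, with coordinates $(\xi_1,\xi_2)$. Let $V=H\cap H^1$ and $\|w\|_V=\|\nabla w\|$. We normalize the measure so that the Kolmogorov flow $\mathbf e=(\sin4\xi_2,0)$ has norm one. Let $\nu>0$, $A=\nu\Delta$ and $B_0(w)=-\mathcal P(w\cdot\nabla w)$, where $\mathcal P$ is the Leray projection. By Ladyzhenskaya's inequality, $B_0$ satisfies {\bf A4}, and it satisfies {\bf A1} with the function $\rho_0(w)=C(1+\|w\|_V^2)$.

Let $u_0\in V$, and let $F$ be a bounded progressively measurable $H$-valued force. With $\mathcal O_1=\mathcal O=H$, consider
\begin{equation}\label{ns}
du=(Au+B_0(u)+F+\Phi)dt+\Xi(u)dW,\qquad u(0)=u_0 .
\end{equation}
For Lipschitz $\Xi$ and admissible $\Phi$ it has a unique solution, and $\E\sup_t\|u\|^2<\infty$. Let $u_d$ be the undisturbed flow, that is, the solution with $F+\Phi=0$. The cost is
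$$
\mathcal J(\Phi)=\frac12\E\Big[\int_0^T\big(\|u-u_d\|^2+\|\Phi\|^2\big)dt+\|u(T)-u_d(T)\|^2\Big].
$$

The control $\Phi^\star=-F$ cancels the force completely, and its state is $u_d$. The adjoint data then vanish, so the solutions of its adjoint equation are the null solutions along $u_d$. The results of Section 4 are applied below only to the equation for $u_d$. The maximum principle at $\Phi^\star$ reads
\begin{equation}\label{MP}
\nabla_\Phi\mathcal H=\Phi^\star(t)+v(t)=0\qquad\text{a.e., a.s.}
\end{equation}
For any control $\Phi=\Phi^\star+\Psi$, the difference $w=u-u_d$ satisfies $w(0)=0$ and
\begin{equation}\label{diff}
dw=\big(Aw+B_0(u_d+w)-B_0(u_d)+\Psi\big)dt+\big(\Xi(u_d+w)-\Xi(u_d)\big)dW,
\end{equation}
and we have
\begin{equation}\label{expand}
\mathcal J(\Phi)-\mathcal J(\Phi^\star)=\frac12\E\Big[\int_0^T\big(\|w\|^2+\|\Psi\|^2-2(F,\Psi)\big)dt+\|w(T)\|^2\Big].
\end{equation}
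One expects that $\Psi=\epsilon F$ saves an amount of order $\epsilon$ and costs an amount of order $\epsilon^2$, so that $\Phi^\star$ is optimal only when $F=0$. For slowly growing noise this conclusion is correct.

\begin{theorem}\label{NSunique}
Suppose that $\Xi:H\to L_2(U;V)$ is Lipschitz and Fr\'echet differentiable, and that $\|\Xi(w)\|_{L_2(U;V)}^2\le K(1+\|w\|_V)$ on $V$. Then zero is the only null solution along $u_d$, and $\Phi^\star=-F$ is optimal only if $F=0$.
\end{theorem}
\begin{proof}
On the torus $(B_0(w),\Delta w)=0$. It is standard (see \cite{BM}) that $u_d$ then has paths in $C([0,T];V)\cap L^2(0,T;H^2)$, that $\sup_t\|u_d\|_V$ has all moments, and that
$$
d\|u_d\|_V^2+2\nu\|\Delta u_d\|^2dt=\|\Xi(u_d)\|_{L_2(U;V)}^2dt+2(u_d,\Xi(u_d)dW)_V .
$$
Given $w\in V\cap H^2$, split it at the frequency $N=e+\|w\|_V$. We have
$$\|\nabla w_{\le N}\|_{L^\infty}\le C\sqrt{\log N}\,\|\Delta w\|,\qquad\|\nabla w_{>N}\|^2\le\frac{\|w\|_V\|\Delta w\|}{N}\le\|\Delta w\| .$$
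Also $\langle B_0(w+h)-B_0(w),h\rangle=-\int(h\cdot\nabla w)\cdot h$. By the inequalities of Ladyzhenskaya and Young, the inequality in {\bf A1} therefore holds with
$$
\rho(w)=C\sqrt{\log(e+\|w\|_V)}\,(1+\|\Delta w\|^2)^{1/2}.
$$
Define $R$ with this function. The proof of Lemma \ref{stop} uses only (\ref{energy}) and the form of $\rho$. It therefore applies with the norms $\|\cdot\|$, $\|\cdot\|_V$ replaced by $\|\cdot\|_V$, $\|\Delta\cdot\|$, and with
$$a=1,\qquad g(r)=\sqrt{\log(e+r)},\qquad\sigma(r)=\sqrt{1+r}.$$
The integrand in (\ref{test}) behaves like $r^{-1}(\log r)^{-1/3}$, so we obtain the stopping times $\mathcal S_L$. The proofs of Lemma \ref{sub} and Theorem \ref{unique} now give the first assertion without change.

For the second, write $\mathcal S=\mathcal S_L$ and solve (\ref{diff}) with the feedback
$$
\Psi=\epsilon F\,\one_{\{t\le\mathcal S\}}-\tfrac12\rho_0(u_d)\,w\,\one_{\{t>\mathcal S\}} .
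$$
The added damping has a locally bounded coefficient, so this equation is well posed by \cite{LR} and localization. Put $Y=e^{-R(t\wedge\mathcal S)}\|w\|^2$. We use local monotonicity with $\rho$ before $\mathcal S$ and with $\rho_0$ after it. This gives
$$dY\le C(Y+\epsilon^2)dt+dM,\qquad d\langle M\rangle\le CY^2dt,$$
for a local martingale $M$. By the inequalities of Burkholder--Davis--Gundy and Gronwall, $\E\sup_tY^2\le C\epsilon^4$, with $C$ independent of $L$ and $\epsilon$.

The variable $\Theta=\sup_t\rho_0(u_d)$ has all moments, and $R(\mathcal S\wedge T)$ is bounded. Hence $\Phi^\star+\Psi$ is admissible and
$$\E\sup_t\|w\|^2+\E\int_0^T\|\Psi\|^2dt\le C_L\epsilon^2 .$$
By H\"older's inequality and (\ref{good}),
$$
\E\int_{\mathcal S\wedge T}^T\|\Psi\|dt\le C\,\E\Big[\Theta\,\sup_tY^{1/2}\,e^{R(\mathcal S)/2}\one_{\{\mathcal S\le T\}}\Big]\le C\epsilon e^{-L/2}.
$$
Since also $\PP(\mathcal S\le T)\le e^{-L}$, (\ref{expand}) gives
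$$
\mathcal J(\Phi^\star+\Psi)-\mathcal J(\Phi^\star)\le-\epsilon\Big(\E\int_0^T\|F\|^2dt-Ce^{-L/2}\Big)+C_L\epsilon^2 .
$$
If $F\ne0$, this is negative when first $L$ is chosen large and then $\epsilon$ small.
\end{proof}

Theorem \ref{NSunique} covers $\Xi(w)=(1+\|w\|^2)^{\kappa/2}\mathbf e$ for $0\le\kappa\le\frac12$. Our last result shows that both of its conclusions fail for $\frac12<\kappa\le1$, and for linear noise.

\begin{theorem}\label{NS}
Let $\nu,T,X_0>0$, $U=\mathbb R$ and $u_0=X_0\mathbf e$. Let either
$$\Xi(w)=\gamma w\ \text{ with }\gamma>0,\qquad\text{or}\qquad\Xi(w)=(1+\|w\|^2)^{\kappa/2}\mathbf e\ \text{ with }\tfrac12<\kappa\le1 .$$
There is an infinite-dimensional space of bounded null solutions $(v,Z)$ along $u_d$ such that $v$ is bounded in every spatial $C^j$ norm. Take any nonzero element of it with $|\nabla v|\le\frac12$ everywhere, and put $F=v$ in (\ref{ns}). Then:
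\begin{enumerate}
\item[(i)] $\Phi^\star=-F$ is the unique optimal control, and every admissible $\Phi$ satisfies
$$\mathcal J(\Phi)-\mathcal J(\Phi^\star)\ge\frac12\E\int_0^T\|\Phi-\Phi^\star\|^2dt .$$
\item[(ii)] The pair $(v,Z)$ is the only solution of the adjoint equation that satisfies (\ref{MP}).
\item[(iii)] The zero pair solves the adjoint equation and violates (\ref{MP}). It is the only solution of the equation stopped at any $\tau$ for which $\int_0^{\tau\wedge T}\|u_d\|_V^2dt$ is bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $B_0(r\mathbf e)=0$ for $r\in\mathbb R$, and $A\mathbf e=-16\nu\mathbf e$. So $u_d=X\mathbf e$, where $X$ is as in Proposition \ref{scalar} with $\lambda=16\nu$ and with $s(r)=\gamma r$ or $s(r)=(1+r^2)^{\kappa/2}$. Also $B_0'(u_d)=XB_0'(\mathbf e)$.

\emph{Step 1: the adjoint operator.} Let $\nabla^\perp=(-\partial_2,\partial_1)$. The vorticity of $B_0'(\mathbf e)\nabla^\perp\psi$ is $-\sin(4\xi_2)\,\partial_1(\Delta+16)\psi$. Integration by parts therefore gives
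$$
B_0'(\mathbf e)^*\nabla^\perp\varphi=\nabla^\perp(1+16\Delta^{-1})\big(\sin(4\xi_2)\,\partial_1\varphi\big).
$$
For $m\in\mathbb Z$ put
$$
\beta_m=1-\frac{16}{1+16m^2},\qquad b_m=|\beta_m\beta_{m+1}|^{1/2},\qquad f_m=|\beta_m|^{1/2}\nabla^\perp\cos(\xi_1+4m\xi_2).
$$
Then $\beta_0=-15$ and $\frac1{17}\le\beta_m<1$ for $m\ne0$. Moreover
$$b_0^2=b_{-1}^2=\tfrac{15}{17},\qquad b_1^2=b_{-2}^2=\tfrac{49}{1105}<\tfrac1{16}.$$
Let $\mathcal X$ be the Hilbert space in which the $f_m$ are an orthonormal basis, and let $D=-A$, so that $Df_m=\nu(1+16m^2)f_m$. The norm $|\cdot|_{j+1}$ controls the $H^j$ norm. The operator $J=2B_0'(\mathbf e)^*$ acts by
$$
Jf_m=\operatorname{sgn}(\beta_{m+1})\,b_mf_{m+1}-\operatorname{sgn}(\beta_{m-1})\,b_{m-1}f_{m-1}.
$$
It is tridiagonal with bounded entries, so it is bounded in every $|\cdot|_j$. The entries that involve $f_0$ are symmetric, and all the others are skew-symmetric. Thus, with $\phi_\pm=f_0/\sqrt2\pm(f_1-f_{-1})/2$,
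$$
J=\sqrt{30/17}\,(\phi_+\otimes\phi_+-\phi_-\otimes\phi_-)+J_0 ,
$$
where $J_0$ is skew-symmetric on $\mathcal X$ and $J_0\phi_+=b_1(f_2+f_{-2})/2$. Hence (\ref{cone}) holds with $\phi=\phi_+$.

\emph{Step 2: null solutions.} Proposition \ref{scalar} gives an infinite-dimensional space of smooth solutions of
$$dy=-(Ay+B_0'(u_d)^*y)dt+z\,dW,\qquad y(T)=0 .$$
Every $f_m$ is orthogonal to $\mathbf e$ in $H$. For the second noise this implies $\Xi'(u_d)^*z=0$, and we take $(v,Z)=(y,z)$. For the linear noise put
$$\eta(t)=e^{\gamma W(t)-\gamma^2t/2}=e^{16\nu t}X(t)/X_0,\qquad v=\eta^{-1}y,\qquad Z=\eta^{-1}z-\gamma v .$$
It\^o's formula gives $dv=-(Av+B_0'(u_d)^*v+\gamma Z)dt+Z\,dW$, which is the adjoint equation. Since $y$ and $z$ vanish when $\eta<1/2$, the pair $(v,Z)$ inherits their bounds.

\emph{Step 3: optimality.} Let $\Phi=\Phi^\star+\Psi$ be admissible. In (\ref{diff}) we have
$$B_0(u_d+w)-B_0(u_d)=B_0'(u_d)w+B_0(w).$$
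The remainder $\Xi(u_d+w)-\Xi(u_d)-\Xi'(u_d)w$ is a multiple of $\mathbf e$ (it is zero for the linear noise), so it is orthogonal to $Z$. The product rule therefore gives
$$
d(v,w)=\big(\langle B_0(w),v\rangle+(\Psi,v)\big)dt+\big((Z,w)+(v,\Xi(u)-\Xi(u_d))\big)dW .
$$
The stochastic integral is a martingale, because $v$ is bounded and $\E\int_0^T\|Z\|^2dt$ and $\E\sup_t\|w\|^2$ are finite. Since $w(0)=0$, $v(T)=0$ and $F=v$,
$$
-\E\int_0^T(F,\Psi)dt=\E\int_0^T\langle B_0(w),v\rangle dt=\E\int_0^T\!\!\int(w\cdot\nabla v)\cdot w\,dt\ge-\frac12\E\int_0^T\|w\|^2dt .
$$
Inserting this in (\ref{expand}) proves (i).

Condition (\ref{MP}) determines the first component of a solution, and the first component determines the second. This proves (ii). Finally, the zero pair violates (\ref{MP}) because $\Phi^\star\ne0$, and the last claim in (iii) follows from Lemma \ref{sub} with $\rho=\rho_0$.
\end{proof}

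\end{document}
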